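\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{rem}{Remark}[section]

\def\EB{{\mathbb E}}
\def\PB{{\mathbb P}}
\def\RB{{\mathbb R}}
\def\ZB{{\mathbb Z}}
\def\NM{{\mathcal N}}
\def\PM{{\mathcal P}}
\def\DM{{\mathcal D}}
\def\EM{{\mathcal E}}
\def\ZM{{\mathcal Z}}
\def\eps{\varepsilon}
\def\KL{\mathrm{KL}}
\def\be{\mathbf{e}}
\def\PL{\PM_{\mathrm{LSGD}}}

\title{Which Communication Schedules Permit Efficient Estimation\\ and Inference in Federated Learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

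\begin{abstract}
In federated learning, clients with different data distributions receive samples continuously but contact the server only at prescribed times $t_1<t_2<\cdots$. We ask on which schedules the server can hold, at every communication time, an estimator that attains the Cram\'er--Rao variance. We answer this for all protocols with messages of polylogarithmic length and all schedules with bounded or non-decreasing intervals. If the global gradient has smoothness $s>1$, where $s=2$ corresponds to a Lipschitz Hessian, then an efficient protocol exists \emph{if and only if}
\[
t_{m+1}\le t_m^{s}(\log t_m)^{O(1)}\qquad\text{and}\qquad \log t_m=o(s^m).
\]
On every other schedule, no such protocol even attains the parametric rate. Thus $R(n)$ rounds by time $n$ suffice exactly when $R(n)-\log_s\log n\to\infty$, and accepting a larger asymptotic variance permits no additional schedule. For methods that take one stochastic gradient per sample, efficiency requires $t_{m+1}=o(t_m^s)$ even with unlimited messages. Our protocols are online, use no Hessians, need only second moments, and give confidence intervals of the same asymptotic length as those from the pooled data.
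\end{abstract}

\section{Introduction}

\emph{Federated learning} fits one model to data that stay with many clients \citep{mcmahan}. Two features separate it from classical statistics: the clients sample from different distributions, and every exchange with the server is expensive. With $K$ clients, weights $p_k$ and distributions $\DM_k$, the target is the solution $x^*\in\RB^d$ of
\begin{equation}\label{eq:problem}
\min_x\ f(x)=\sum_{k=1}^Kp_kf_k(x),\qquad f_k(x)=\EB_{\xi\sim\DM_k}f_k(x;\xi).
\end{equation}

\citet{li} developed online inference for this problem. Each client receives one sample per unit of time and runs Local SGD \citep{stich}, and the server averages the local models at times $t_1<t_2<\cdots$. They proved that the averaged iterate is asymptotically normal, with covariance $\nu$ times the Cram\'er--Rao covariance. The factor $\nu\ge1$ depends on the intervals $E_m=t_{m+1}-t_m$. It equals $1$ for constant or logarithmic intervals and $(1-\beta^2)^{-1}$ for $E_m\propto m^\beta$, which they interpret as a trade-off between communication and statistical efficiency. Their assumptions force more than $\sqrt n$ rounds by time $n$.

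These findings concern one algorithm. They leave three questions about the problem itself:
(i) how fast the communication times can grow if any algorithm is allowed;
(ii) whether a larger variance is an intrinsic price of rarer communication;
(iii) whether confidence intervals remain available on the sparsest schedules.

In this paper we answer all three. Let $s>1$ be the smoothness of the global gradient at $x^*$, and let messages have polylogarithmic length. We show that efficient estimation is possible exactly when
\begin{align}
&t_{m+1}\le t_m^{s}(\log t_m)^{A}\quad\text{for some $A$ and all large $m$},\tag{S1}\label{S1}\\
&\log t_m=o(s^m).\tag{S2}\label{S2}
\end{align}
Under the assumptions of \citet{li} we have $s=2$, so the boundary is repeated squaring and the number of rounds is $\log_2\log n+\omega(1)$. If both conditions hold, we attain $\nu=1$ and construct asymptotically exact confidence intervals. If either fails, no finite $\nu$ is attainable.

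The two conditions have different causes. At time $t_m$ nobody can locate $x^*$ more precisely than $t_m^{-1/2}$. Under heterogeneity, a client cannot improve on this by collecting more of its own data. Its next message must therefore describe its gradient on a whole ball of that radius. A short description is accurate only to about $t_m^{-s/2}$, and comparing this with $t_{m+1}^{-1/2}$ gives \eqref{S1}. Condition \eqref{S2} would be needed even if each client knew its own distribution. We prove that, in the long run, a round of communication multiplies the number of correct digits by at most $s$. An initial shortfall is then never recovered unless the schedule leaves slack. For $s=2$, this says that the quadratic convergence of Newton's method is optimal among all ways of encoding short messages.

Section~\ref{sec:problem} defines the model and discusses earlier work. Section~\ref{sec:estimation} states the characterization and the lower bounds. Section~\ref{sec:inference} presents two online methods with their confidence intervals, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

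\section{Problem Formulation}\label{sec:problem}

We fix $K\ge2$, $d\ge1$ and positive weights with $\sum_kp_k=1$. At each time $t=1,2,\dots$, client $k$ receives $\xi_t^k\sim\DM_k$, and all samples are independent. Write $g_k(x;\xi)$ for a gradient or subgradient of $f_k(\cdot;\xi)$, and put $g_k(x)=\EB g_k(x;\xi_1^k)$ and $g=\sum_kp_kg_k$. Let $G$ be the Jacobian of $g$ at $x^*$, and let
\[
S=\sum_{k=1}^Kp_k^2\,\mathrm{Cov}\big(g_k(x^*;\xi_1^k)\big),\qquad \Sigma=G^{-1}SG^{-\top}.
\]
The matrix $\Sigma$ is the usual limiting covariance of the M-estimator computed from the pooled data, and of fully synchronized averaged SGD \citep{polyak}. Following \citet{li}, we call it the Cram\'er--Rao covariance.

\subsection{Protocols}

A \emph{schedule} is a deterministic sequence of integers $0=t_0<t_1<\cdots$. In a \emph{protocol}, each client sends one message at each time $t_m$, $m\ge1$. The message may be any measurable function of the client's samples so far, the earlier broadcasts and a shared random seed. Using the seed and all messages received, the server then outputs $\widehat x_m$ and makes a broadcast. We distinguish the following properties.
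\begin{itemize}
\item A protocol has \emph{budget} $\{B_m\}$, a sequence of positive integers, if each message of round $m$ takes at most $2^{B_m}$ values. It is \emph{light} if $B_m=O((\log t_m)^C)$ for some $C$. This allows polylogarithmically many vectors and matrices at polynomial precision.
\item A protocol is \emph{one-gradient} if client $k$ accesses its loss and data only through one value $g_k(x_t^k;\xi_t^k)$ per sample, at a point $x_t^k$ that it chooses from the information it has at time $t$. Local SGD and minibatch SGD are examples.
\item A protocol is \emph{efficient} on a class of problems if $\sqrt{t_m}(\widehat x_m-x^*)\overset{d}{\to}\NM(0,\Sigma)$ for each fixed problem in the class. It is \emph{root-$t$ consistent} if $\sqrt{t_m}(\widehat x_m-x^*)=O_{\PB}(1)$ for each fixed problem.
\end{itemize}
As in \citet{li}, no uniformity over problems is required. A lower bound must therefore produce a single problem on which the protocol fails infinitely often.

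\subsection{Related Work}

After \citet{li}, inference from Local SGD was extended to decentralized networks by \citet{gu}. \citet{bonnerjee} obtained Gaussian approximation rates, and \citet{levin} obtained such rates and a bootstrap for federated linear stochastic approximation with growing intervals. For a known horizon, \citet{zhu} reach the optimal rate up to logarithmic factors with $O(\log n)$ rounds of batched SGD. These works analyze particular algorithms.

It is classical that a Newton step turns a good initial estimator into an efficient one, and that iterating squares the error \citep{bickel,robinson}. Distributed versions that exploit similarity between clients appear in \citet{jordan} and \citet{fan}. The closest predecessor of our methods is the online quantile regression algorithm of \citet{chen}. It refreshes its anchor point along doubly exponential intervals and is efficient for horizons polynomial in the initial batch size. An upper bound of order $\log\log n$ is therefore to be expected. Our contribution is the converse for arbitrary protocols, together with a method that matches it on every schedule. Our methods also borrow finite-difference slopes from \citet{venter}, anchored gradient differences from \citet{johnson}, and multiresolution grids from \citet{saleh}. The last paper determines the error of one-round protocols for many identically distributed clients.

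On the side of lower bounds, \citet{tsitsiklis} and \citet{zhang} bound total numbers of bits. The multi-round bounds of \citet{arjevani} and \citet{woodworth} restrict the local operations and use a dimension that grows with the number of rounds. A $\log\log(1/\eps)$ term is known to be necessary for second-order oracles \citep{shiff}, but a client may send something other than derivatives at a point. For planar linear programs with $n$ constraints held by two sites, \citet{assadi} use recursively nested instances to show that $r$ rounds need $\Omega(n^{1/(2r)})$ bits. Our proof of Theorem~\ref{thm:rounds} follows that idea and the pointer chasing argument of \citet{nisan}. We nest smooth functions, which changes the progress per round from geometric to doubly exponential. Finally, the cost of choosing query points before the optimum is known also appears in two-stage designs \citep{belitser}. Theorem~\ref{thm:onegrad} locates the point at which it destroys exact efficiency.

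\section{Statistical Estimation under a Prescribed Schedule}\label{sec:estimation}

We first state our assumptions. Fix a real number $s>1$.

\begin{asmp}[Smoothness at the optimum]\label{asmp:smooth}
The map $g$ is Lipschitz, $g(x^*)=0$, and $\inf_{\|x-x^*\|\ge r}\|g(x)\|>0$ for all $r>0$. There is a polynomial map $P$ of degree less than $s$ such that
\[
\|g(x)-P(x)\|\le C\|x-x^*\|^s
\]
near $x^*$, and $G=\nabla P(x^*)$ is invertible.
\end{asmp}

The separation condition holds for every differentiable convex $f$ with a unique minimizer. The local objectives need not be convex, and they may differ from each other by any amount.

\begin{asmp}[Gradient noise]\label{asmp:noise}
There is $a\in(0,1]$ such that, for each $k$ and all $x$, we have $\EB\|g_k(x^*;\xi_1^k)\|^2<\infty$ and
\[
\big(\EB\|g_k(x;\xi_1^k)-g_k(x^*;\xi_1^k)\|^2\big)^{1/2}\le C\,D(x),\qquad D(x):=\|x-x^*\|^a+\|x-x^*\|.
\]
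\end{asmp}

Exponents $a<1$ admit non-smooth losses. For instance, the quantile loss with a bounded density has $a=1/2$. Let $\PM_s$ be the class of problems that satisfy Assumptions~\ref{asmp:smooth} and~\ref{asmp:noise} for some constants, which the protocol does not know.

Let $\PL\subset\PM_2$ be the class studied by \citet{li}. There, each $f_k$ is strongly convex, the stochastic gradients are Lipschitz in mean square, and $\|\nabla^2f(x)-G\|\le C\|x-x^*\|$ near $x^*$. In addition, the noise covariances at $x$ and $x^*$ differ by $O(\|x-x^*\|+\|x-x^*\|^2)$, and the noise has bounded moments of some order above two near $x^*$. From their conditions on the schedule we keep only the following.

\begin{asmp}[Monotone intervals]\label{asmp:E}
The sequence $E_m=t_{m+1}-t_m$ is bounded or eventually non-decreasing.
\end{asmp}

\begin{thm}[Characterization of schedules]\label{thm:main}
For $s>1$ and a schedule satisfying Assumption~\ref{asmp:E}, the following are equivalent.
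\begin{enumerate}
\item[\emph{(a)}] Some light protocol is efficient on $\PM_s$.
\item[\emph{(b)}] Some light protocol is root-$t$ consistent on $\PM_s$.
\item[\emph{(c)}] The schedule satisfies \eqref{S1} and \eqref{S2}.
\end{enumerate}
For $s=2$, the same holds with $\PL$ in place of $\PM_2$. The implication from \emph{(b)} to \emph{(c)} does not need Assumption~\ref{asmp:E}.
\end{thm}

Neither condition in (c) implies the other. The schedule $t_{m+1}=\lceil t_m^s\rceil$, $t_1=2$, satisfies only \eqref{S1}. A doubling schedule with sufficiently rare jumps from $t$ to $\lceil t^{s+1}\rceil$ satisfies only \eqref{S2}. The equivalence of (a) and (b) answers question (ii): the best attainable $\nu$ is either $1$ or infinite. Table~\ref{table} gives examples.

\begin{table}[t]
\centering
\caption{The variance factor $\nu$ on $\PL$. The third column is the value given by \citet{li} when their step-size conditions hold.}\label{table}
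\begin{tabular}{llll}
\toprule
Schedule & Rounds by time $n$ & Local SGD & Best light protocol\\
\midrule
$E_m=E$ & $n/E$ & $1$ & $1$\\
$E_m=\lceil m^\beta\rceil$, $0<\beta<1$ & $\Theta(n^{1/(1+\beta)})$ & $(1-\beta^2)^{-1}$ & $1$\\
$t_m=2^m$ & $\log_2n$ & not covered & $1$\\
$t_m=\lceil\exp(\theta^m)\rceil$, $1<\theta<2$ & $\log_\theta\log n$ & not covered & $1$\\
$t_m=\lceil\exp(\theta^m)\rceil$, $\theta\ge2$ & $\log_\theta\log n$ & not covered & no polynomial rate\\
\bottomrule
\end{tabular}
\end{table}

\begin{cor}[Number of rounds]\label{cor:rounds}
Let $R(n)$ be any function. A light protocol that is efficient on $\PM_s$ and uses at most $R(n)$ rounds by time $n$, for all large $n$, exists if and only if
\[
R(n)-\log_s\log n\to\infty.
\]
\end{cor}

\begin{cor}[All or nothing]\label{cor:all}
Let $t_m=\lceil\exp(\theta^m)\rceil$ for large $m$. If $1<\theta<s$, some light protocol is efficient on $\PM_s$. If $\theta\ge s$, then for every light protocol and every $\kappa>0$ there is a problem in $\PM_s$ with $\limsup_m\PB(\|\widehat x_m-x^*\|\ge t_m^{-\kappa})\ge1/2$.
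\end{cor}

The necessity of (c) follows from two bounds that hold for arbitrary budgets and arbitrary local computation. In the next three theorems, the hard problems have local Hessians with eigenvalues in $[1/2,3/2]$, and for $s=2$ they belong to $\PL$.

\begin{thm}[Length of one interval]\label{thm:jump}
If a protocol with budget $\{B_m\}$ is root-$t$ consistent on $\PM_s$, then
\[
t_{m+1}=O\big(t_m^{s}\,B_{m+1}^{2s/d}\big).
\]
\end{thm}

\begin{thm}[Progress over many rounds]\label{thm:rounds}
Suppose $\sum_ms^{-m}\log B_m<\infty$. For every schedule, every protocol with budget $\{B_m\}$ and every $\kappa>0$, there is a problem in $\PM_s$ with
\[
\limsup_{m\to\infty}\ \PB\big(\|\widehat x_m-x^*\|\ge\exp(-\kappa s^m)\big)\ge\tfrac12 .
\]
This remains true if each client is told its own distribution.
\end{thm}

For $s=2$, Theorem~\ref{thm:rounds} already holds for the median of a mixture of Lipschitz densities. Its proof also shows that $(1-o(1))\log_s\log n$ rounds are needed in the worst case when the horizon $n$ is known and only the final estimate matters (Remark~\ref{rem:ext}). Heterogeneity is essential in both theorems. For identical clients in $\PL$, averaging their separate Polyak--Ruppert estimators is efficient on every schedule.

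For one-gradient protocols, a barrier at the same exponent remains when the budget is removed.

\begin{thm}[Unlimited messages]\label{thm:onegrad}
If a one-gradient protocol with unrestricted messages is efficient on $\PM_s$, then $t_{m+1}=o(t_m^s)$. In particular, it uses at least $\log_s\log n-O(1)$ rounds by time $n$.
\end{thm}

To exceed the exponent $s$, one therefore needs both richer access to each sample and much longer messages. The next result gives the exact exchange rate between the two exponents.

\begin{prop}[Polynomial messages]\label{prop:poly}
Let $0<b<d/(2s)$ and $\theta=\limsup_m\log t_{m+1}/\log t_m$, and consider protocols with $B_m=O(t_m^b)$. If $\theta<s/(1-2sb/d)$, one of them is efficient on $\PM_s$. If $\theta>s/(1-2sb/d)$, none of them is root-$t$ consistent on $\PM_s$.
\end{prop}

\section{Statistical Inference under a Prescribed Schedule}\label{sec:inference}

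We give two online methods. The first works on every schedule allowed by Theorem~\ref{thm:main}. The second treats the smooth strongly convex case with far smaller messages.

Both group the rounds into epochs. Let $\tau_0$ be a communication time large enough for the sample allocations below to be feasible. With $\lambda_j=\log\tau_j\ge1$, define
\[
\tau_j=\min\{t_m:\ t_m\ge\tau_{j-1}(1+1/\lambda_{j-1})\},\qquad n_j=\tau_j-\tau_{j-1}.
\]
Epoch $j$ consists of the times in $(\tau_{j-1},\tau_j]$, and messages are sent only at its end. Within epoch $j$ we write $\tau=\tau_j$, $\lambda=\lambda_j$ and $Q=[-\lambda,\lambda]^d$. Every number that a client sends is truncated to $[-\tau,\tau]$ and rounded to a multiple of $1/\tau$, so it takes $O(\lambda)$ bits.

Epoch $j$ starts from the anchor $c=y_{j-1}$, where $y_0=0$, and evaluates gradients at $c$ on a deterministic set $I_j$ of times. It produces a new point $y_j$ and a matrix $\widehat G_j$. Each client also sends the sample covariance $\widehat S_{j,k}$ of $\{g_k(c;\xi_t^k):t\in I_j\}$. If $J$ is the last epoch completed by time $t_m$, the server reports
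\begin{equation}\label{eq:output}
\widehat x_m=\frac{\sum_{j=1}^J|I_j|\,y_j}{\sum_{j=1}^J|I_j|},\qquad
\widehat\Sigma_m=\widehat G_J^{-1}\Big(\sum_{k}p_k^2\widehat S_{J,k}\Big)\widehat G_J^{-\top}.
\end{equation}
The inverse of a singular matrix is read as zero. Clients store only running sums.

\subsection{The Multiscale Method}

The server does not know how far the anchor is from $x^*$. We therefore measure the gradient on a grid whose mesh is proportional to the distance from the anchor. Take $A\ge0$ in \eqref{S1}, and set $M=M_j=\lambda^{A+5}$ and $q=\lceil s\rceil-1$. For $x\in Q$, let $h(x)$ be the largest integer power of two that does not exceed $M^{-1}\min\{1,\|x-c\|+1/\tau\}$. Define
\[
\ZM(x)=h(x)\big(\lfloor x/h(x)\rfloor+\{0,\dots,q\}^d\big),\qquad \ZM=\bigcup_{x\in Q}\ZM(x).
\]
Let $w_z(x)$, $z\in\ZM(x)$, be the tensor-product Lagrange interpolation weights at $x$. They reproduce polynomials of degree at most $q$, and $\sum_z|w_z(x)|$ is bounded by a constant depending only on $q$ and $d$.

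\begin{algorithm}[ht]
\caption{Epoch $j$ of the multiscale method ($I_j$ is the whole epoch)}\label{alg:grid}
\begin{algorithmic}
\STATE Assign the times of the epoch cyclically to the nodes $z\in\ZM$.
\FOR{each client $k$}
\STATE Compute the mean $\bar g_k$ of $g_k(c;\xi_t^k)$ over the epoch.
\STATE For each $z$, compute the mean $\bar d_k(z)$ of $g_k(z;\xi_t^k)-g_k(c;\xi_t^k)$ over the times assigned to $z$.
\STATE Send $\widetilde g_k(z)=\bar g_k+\bar d_k(z)$ for all $z\in\ZM$.
\ENDFOR
\STATE The server forms $\widehat g(x)=\sum_{z\in\ZM(x)}w_z(x)\sum_kp_k\widetilde g_k(z)$ on $Q$, with $\widehat g=0$ elsewhere.
\STATE It broadcasts a minimizer $y_j$ of $\|\widehat g\|$ over $Q\cap\tau^{-1}\ZB^d$.
\STATE It sets the $i$-th column of $\widehat G_j$ to $\tau^{1/4}\{\widehat g(y_j+\tau^{-1/4}\be_i)-\widehat g(y_j)\}$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:grid}
Under Assumption~\ref{asmp:E}, \eqref{S1} and \eqref{S2}, Algorithm~\ref{alg:grid} with output \eqref{eq:output} is light and efficient on $\PM_s$. Moreover, $\widehat\Sigma_m\to\Sigma$ in probability.
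\end{thm}

The method uses two gradients per sample and no step size. Its grid grows exponentially with $d$, however, so its main role is to show that Theorem~\ref{thm:main} is exact.

\subsection{The Finite-Difference Newton Method}

For smooth strongly convex problems, $d+2$ query points suffice. A slowly converging pilot sequence $z_j$, with $z_0=0$, keeps the Newton iterates from diverging. No problem constant has to be known.

\begin{algorithm}[ht]
\caption{Epoch $j$ of the finite-difference Newton method, with $h=\lambda^{3/2}\tau^{-1/4}$}\label{alg:newton}
\begin{algorithmic}
\STATE Each client spends $\lfloor n_j/\lambda\rfloor$ samples at each of $z_{j-1},c+h\be_1,\dots,c+h\be_d$.
\STATE It spends the remaining samples, which form $I_j$, at $c$, and sends the $d+2$ mean gradients.
\STATE The server forms their $p_k$-weighted averages $\widetilde g(\cdot)$.
\STATE It sets the $i$-th column of $\widehat G_j$ to $\{\widetilde g(c+h\be_i)-\widetilde g(c)\}/h$.
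\STATE $z_j\gets$ the projection of $z_{j-1}-j^{-1/2}\widetilde g(z_{j-1})$ onto $Q$.
\STATE $y_j\gets$ the projection of $c-\widehat G_j^{-1}\widetilde g(c)$ onto the ball of radius $j^{-1/2}$ around $z_j$.
\STATE The server broadcasts $y_j$ and $z_j$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:newton}
Let $f$ be strongly convex with a Lipschitz gradient, let $\|\nabla^2f(x)-G\|\le C\|x-x^*\|$ near $x^*$, and let Assumptions~\ref{asmp:noise} and~\ref{asmp:E} hold. Suppose $t_{m+1}\le t_m^2/(\log t_m)^{24}$ for large $m$, and $\log t_m=o(2^m)$. Then Algorithm~\ref{alg:newton} with output \eqref{eq:output} is efficient, and $\widehat\Sigma_m\to\Sigma$ in probability.
\end{thm}

This is a one-gradient protocol, and it covers $\PL$. It sends $O(d^2)$ numbers per round, as does the plug-in method of \citet{li}, but it evaluates no Hessians. It attains the optimal number of rounds in Corollary~\ref{cor:rounds} for $s=2$. On the schedule $t_m=\lceil\exp(\theta^m)\rceil$ with $1<\theta<2$, each client sends only $O(d^2\log n)$ bits in total by time $n$.

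Slutsky's theorem now answers question (iii).

\begin{cor}
Under the conditions of Theorem~\ref{thm:grid} or Theorem~\ref{thm:newton}, for every $v$ with $v^\top\Sigma v>0$,
\[
\PB\Big(|v^\top(\widehat x_m-x^*)|\le z_{\alpha/2}\sqrt{v^\top\widehat\Sigma_mv/t_m}\Big)\to1-\alpha,
\]
where $z_{\alpha/2}$ is the upper $\alpha/2$ quantile of $\NM(0,1)$.
\end{cor}

\section{Conclusion and Future Work}\label{sec:conclusion}

We have determined the schedules on which heterogeneous clients with short messages can match the inference obtained from pooling their data. With a Lipschitz Hessian, the communication times can grow almost by repeated squaring at no asymptotic cost in variance. Beyond that point the parametric rate is lost.

Several questions remain. Our results are asymptotic with $d$ and $K$ fixed, and say nothing about the sample size at which the normal approximation becomes accurate. For one-gradient protocols with unlimited messages, Theorems~\ref{thm:onegrad} and~\ref{thm:newton} identify the critical exponent for $s=2$, but they differ by a logarithmic factor and by condition \eqref{S2}. It would also be useful to treat data-dependent schedules, and messages of $O(d)$ numbers when $d$ is large.

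\appendix

\section{Proofs for the Characterization}

Throughout the appendix, $C$ denotes a constant that may change from line to line. Logarithms without a base are natural.

\subsection{Main Proof}

We deduce Theorem~\ref{thm:main} and its corollaries from Theorems~\ref{thm:jump}, \ref{thm:rounds} and~\ref{thm:grid}, which are proved afterwards.

\begin{lem}\label{lem:growth}
If $\ell_j\ge1$ and $\ell_j\le s\ell_{j-1}+C\log(2\ell_{j-1})$ for large $j$, then $\log\ell_j=O(j)$ and $s^{-j}\ell_j$ has a finite limit.
\end{lem}
\begin{proof}
The hypothesis gives $\ell_j\le C\ell_{j-1}$, which is the first claim. Hence $s^{-j}\ell_j\le s^{-(j-1)}\ell_{j-1}+Cjs^{-j}$. A non-negative sequence with summable increases converges.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Theorem~\ref{thm:grid} shows that (c) implies (a), and (a) clearly implies (b). Assume (b). Theorem~\ref{thm:jump} gives $t_{m+1}\le Ct_m^s(\log t_{m+1})^C$ for large $m$. Thus $\log t_{m+1}=O(\log t_m)$, and \eqref{S1} follows.

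By Lemma~\ref{lem:growth}, $\log B_m=O(m)$ and $s^{-m}\log t_m$ has a limit $\kappa_0\ge0$. If $\kappa_0>0$, apply Theorem~\ref{thm:rounds} with $\kappa=\kappa_0/4$. Since $\sqrt{t_m}\exp(-\kappa s^m)\to\infty$, this contradicts (b). So \eqref{S2} holds. The statement for $\PL$ follows because $\PL\subset\PM_2$ contains the hard problems. \qed

\paragraph{Proof of Corollary~\ref{cor:rounds}.}
If such a protocol exists, then for large $m$ and $t_m\le n<t_{m+1}$,
\[
R(n)-\log_s\log n\ge m-\log_s\log t_{m+1}.
\]
The right side tends to infinity by \eqref{S2}.

Conversely, start from a large $t_1$ and use power steps $t_{m+1}=\lfloor t_m^s/(\log t_m)^{24}\rfloor$, interrupted by infinitely many doubling steps $t_{m+1}=2t_m$. Then $E_m$ is non-decreasing and \eqref{S1} holds with $A=-24$. A power step raises $\log_s\log t_m$ by $1-O(\log\log t_m/\log t_m)$. These error terms are summable, since $\log t_m$ grows geometrically along the power steps. A doubling step raises it by $o(1)$. Thus $m-\log_s\log t_m\to\infty$, which is \eqref{S2}, and this difference is at most a constant plus the number of doublings so far. Sufficiently rare doublings keep the number of rounds below $R(n)$. \qed

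\paragraph{Proof of Corollary~\ref{cor:all}.}
For $\theta<s$, Theorem~\ref{thm:main} applies. For $\theta\ge s$, a light protocol has $\log B_m=O(m)$, and $\exp(-\kappa s^m)\ge t_m^{-\kappa}$. Apply Theorem~\ref{thm:rounds}. \qed

\subsection{The Hard Problems}

For $\gamma>0$, let $\|\psi\|_{C^\gamma}$ be the sum of the supremum norms of the derivatives of $\psi$ of order at most $\lceil\gamma\rceil-1$ and the H\"older seminorm, with exponent $\gamma-\lceil\gamma\rceil+1$, of the highest ones.

In every hard problem below, $g_k(x)-x$ is a gradient field with finite $C^s$ norm and Lipschitz constant at most $1/2$. The noise is a standard Gaussian vector, plus possibly a random field with uniformly bounded $C^a$ norm, where $a=\min\{1,s-1\}$. By Taylor's theorem such a problem belongs to $\PM_s$. For $s=2$ the Hessians and the sample gradients are Lipschitz and the noise has all moments, so the problem belongs to $\PL$.

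Fix a smooth $\chi:\RB\to[0,1]$ with compact support in $(-1/2,1/2)$ and $\chi=1$ on $[-1/4,1/4]$.

\begin{lem}\label{lem:bumps}
Let $\psi(x)=\sum_v\alpha_v\chi((x-c_v)/r_v)$ converge uniformly, where $r_v\le1$ and $|\alpha_v|\le\min\{\eps r_v,Hr_v^s\}$. Suppose that the derivatives of the summands have pairwise disjoint supports. Then $\|\psi\|_{C^s}<\infty$ and $|\psi'|\le\eps\|\chi'\|_\infty$. Moreover, $\psi'(x)=0$ wherever all summands have derivative zero.
\end{lem}
\begin{proof}
Let $q=\lceil s\rceil-1$. For each summand, the derivatives of orders $1,\dots,q$ and the $(s-q)$-H\"older seminorm of the $q$-th derivative are bounded by $CH$. At most one summand contributes to these derivatives at a given point, and at most two contribute to a H\"older quotient. So every finite partial sum satisfies the same bounds with $2CH$, and its derivative is at most $\eps\|\chi'\|_\infty$ in absolute value. By the Arzel\`a--Ascoli theorem, the first $q$ derivatives converge locally uniformly along a subsequence. All claims pass to the limit.
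\end{proof}

We prove Theorems~\ref{thm:rounds} and~\ref{thm:onegrad} for $d=1$. For larger $d$, append coordinates in which every $g_k$ is the identity and the noise is independent standard Gaussian, and absorb that noise into the seed. In both proofs we fix $\eps\in(0,1/16]$ with $\eps\|\chi'\|_\infty\le\min_kp_k/2$.

\subsection{Proof of Theorem~\ref{thm:jump}}

Suppose the conclusion fails. Choose $m_1<m_2<\cdots$ with $t_{m_i+1}\ge4^ii^{2s+2}\,t_{m_i}^sB_{m_i+1}^{2s/d}$. For a small $\eps>0$ put
\[
1/h_i=\big\lceil i\,t_{m_i}^{1/2}B_{m_i+1}^{1/d}\big\rceil,\qquad w_i=\eps2^{-i}.
\]
Then $\sqrt{t_{m_i+1}}\,w_ih_i^s\ge\eps2^{-s}i\to\infty$.

\paragraph{Part 1: The family.}
Let $\phi$ be smooth with compact support in $(0,1)^d$, and let $\phi(u)=u_1$ on $[1/8,7/8]^d$. For $z\in\{0,\dots,1/h_i-1\}^d$ let $\Phi_{iz}(x)=(\nabla\phi)(x/h_i-z)$. A problem is indexed by signs $\sigma_{iz}\in\{\pm1\}$ and a vector $\vartheta\in\RB^d$.

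A sample of client 1 consists of a standard Gaussian vector $\zeta$ and independent signs $\eta_{iz}$ with means $\sigma_{iz}h_i^{s-a}$. Set
\[
g_1(x;\xi)=x+\zeta+\sum_iw_ih_i^a\sum_z\eta_{iz}\Phi_{iz}(x).
\]
Then $g_1(x)=x+\sum_i\psi_i(x)$, where $\psi_i=w_ih_i^s\sum_z\sigma_{iz}\Phi_{iz}$. For $k\ge2$ let $g_k(x;\xi)=x-\xi$, where $\xi\sim\NM(\vartheta,I)$ for $k=2$ and $\xi\sim\NM(0,I)$ otherwise.

For fixed $i$ the fields $\Phi_{iz}$ have disjoint supports, so $\|h_i^\gamma\sum_z\pm\Phi_{iz}\|_{C^\gamma}\le C$ for $\gamma\in\{a,s\}$. Choose $\eps$ so small that $\|\psi_i\|_\infty\le h_i/16$ and every subsum of $\sum_i\psi_i$ has supremum norm and Lipschitz constant at most $1/2$. The problems then have the form described above. As a prior, take independent uniform signs $\sigma_{iz}$ and an independent $\vartheta\sim\NM(0,I)$.

\paragraph{Part 2: Reduction to one sign.}
Fix $i$, and write $m=m_i$ and $h=h_i$. The map $F(x)=x+p_1\sum_{l\ne i}\psi_l(x)$ is a diffeomorphism, and both $F$ and $F^{-1}$ are $2$-Lipschitz. Let $y=F^{-1}(p_2\vartheta)$. Let $\EM$ be the event that $y\in h(Z+[1/4,3/4]^d)$ for some level-$i$ index $Z$. The density of $y$ is bounded below on $[0,1]^d$, so $\PB(\EM)\ge c_0>0$ with $c_0$ independent of $i$.

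Since $F(x^*)=p_2\vartheta-p_1\psi_i(x^*)$, we have $\|x^*-y\|\le h/8$. On $\EM$ this gives $\psi_i(x^*)=w_ih^s\sigma_{iZ}\be_1$. Thus, according to the sign $\sigma_{iZ}$, the optimum is one of the two points
\[
x^\pm=F^{-1}(p_2\vartheta\mp p_1w_ih^s\be_1),\qquad\text{and}\qquad\|x^+-x^-\|\ge p_1w_ih^s.
\]

\paragraph{Part 3: The sign stays hidden.}
Let $Y$ collect the level-$i$ signs in client 1's samples up to time $t_m$, and let $Y'$ collect the later ones. Let $U$ consist of the seed, the signs $\sigma_{lz}$ with $l\ne i$, all other components of client 1's samples, and the other clients' samples up to time $t_m$. Let $U'$ consist of $\vartheta$ and the other clients' later samples. Then $((\sigma_{iz})_z,Y,Y')$ is independent of $(U,U')$.

Client 1's message $X$ in round $m+1$ is a function of $(U,Y,Y')$. The output $\widehat x_{m+1}$ is a function of $(U,U',Y,X)$. The objects $\EM$, $Z$ and $x^\pm$ are functions of $(U,U')$. In particular, given $U$, the variable $U'$ is independent of $((\sigma_{iz})_z,Y,X)$.

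Put $\beta_z=|\EB[\sigma_{iz}\mid U,Y,X]|$. Guess $\sigma_{iZ}$ by choosing whichever of $x^\pm$ is nearer to $\widehat x_{m+1}$. Given $(U,U',Y,X)$, this guess is wrong with probability at least $(1-\beta_Z)/2$. Hence
\begin{equation}\label{eq:guess}
\PB\big(\|\widehat x_{m+1}-x^*\|\ge p_1w_ih^s/2\big)\ge\tfrac12\big(c_0-\EB[1_\EM\beta_Z]\big).
\end{equation}

We bound the last term using mutual information. Pinsker's inequality and the chain rule give
\[
\EB[\beta_z^2\mid U=u]\le2I(\sigma_{iz};Y)+2I(\sigma_{iz};X\mid Y,U=u).
\]
A sign with mean $\beta$ has divergence at most $\beta^2$ from a uniform sign, so $I(\sigma_{iz};Y)\le t_mh^{2(s-a)}\le t_mh^2$. The signs $\sigma_{iz}$ are independent given $(Y,U)$, so $\sum_zI(\sigma_{iz};X\mid Y,U=u)\le B_{m+1}$. Given $U$, the vector $\vartheta$ is Gaussian with covariance $I/(1+t_m)$. Therefore $\pi_z:=\PB(\EM,Z=z\mid U)\le C(h\sqrt{t_m})^d$, and also $\sum_z\pi_z\le1$. By the conditional independence above,
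\[
\EB[1_\EM\beta_Z^2]=\EB\sum_z\pi_z\beta_z^2\le2t_mh^2+C(h\sqrt{t_m})^dB_{m+1}\le2i^{-2}+Ci^{-d}.
\]

So the left side of \eqref{eq:guess} is at least $c_0/2-o(1)$ as $i\to\infty$. Root-$t$ consistency would make this probability tend to zero for every fixed $(\sigma,\vartheta)$, and then also under the prior by bounded convergence. This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:rounds}}

\paragraph{Part 1: A tree of intervals.}
Let $\bar B_m=\sum_{l\le m}B_l$ and $M_l=\Gamma^{l+1}\bar B_{l+1}$ for $l\ge0$. Here $\Gamma\ge4$ is an integer so large that
\begin{equation}\label{eq:Gamma}
\sum_{m\ge1}\big(\Gamma^{-m}+m\Gamma^{-m/2}\big)^{1/2}\le1/4.
\end{equation}
For a constant $H\ge1$ chosen in Part 3, define
\[
h_0=1,\qquad h_{l+1}=\min\{\eps h_l,Hh_l^s\}/M_l.
\]
A node $v$ of depth $|v|=l$ is a closed interval with center $c_v$ and length $h_l$. The root has center $0$. The children of $v$ have centers $c_v+jh_{l+1}$, $0\le j\le2M_l-2$. They have disjoint interiors and lie within distance $2\eps h_l\le h_l/8$ of $c_v$.

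For $k=1,2$, client $k$ holds labels $\alpha^k=(\alpha_v^k)_v$ with $\alpha_v^k\in\{0,\dots,M_{|v|}-1\}$. Set
\[
\psi_k(x)=\sum_v\alpha_v^k\,h_{|v|+1}\,\chi\Big(\frac{x-c_v}{h_{|v|}}\Big),\qquad g_k(x)=x-\psi_k(x)/p_k.
\]
Let $g_k(x)=x$ for $k>2$, and let all the noise be additive standard Gaussian. Lemma~\ref{lem:bumps} applies to $\psi_1$ and $\psi_2$.

Let $v_0$ be the root, and let $v_{l+1}$ be the child of $v_l$ with index $\alpha^1_{v_l}+\alpha^2_{v_l}$. At the common point of these nested intervals, the cutoffs of the nodes $v_l$ equal one and all others vanish. So this point solves $x=\psi_1(x)+\psi_2(x)$ and is the optimum:
\[
x^*=\sum_{l\ge0}(\alpha^1_{v_l}+\alpha^2_{v_l})h_{l+1},\qquad|x^*-c_{v_l}|\le h_l/8.
\]

\paragraph{Part 2: Each round reveals one level.}
Draw all labels independently and uniformly, and give $\alpha^k$ to client $k$. Condition on the seed and on all the noise. The messages of clients $k>2$, the broadcasts and the outputs are then functions of the messages of clients 1 and 2.

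For $k=1,2$, append the label $\alpha^k_{v_{m-1}}$ to client $k$'s message in round $m$, and call the result $X_m^k$. Let $\Pi_m=(X_l^1,X_l^2)_{l\le m}$. By induction, $\Pi_m$ determines $v_m$, and $X_m^k$ is a function of $(\alpha^k,\Pi_{m-1})$. Each event $\{\Pi_m=\pi\}$ is therefore a product set in $(\alpha^1,\alpha^2)$, so $\alpha^1$ and $\alpha^2$ are independent given $\Pi_m$. The entropy of the transcript satisfies $\mathrm{Ent}(\Pi_m)\le2\bar B_m+2m\log M_{m-1}$.

Let $\delta_m^k$ be the expected total variation distance between the uniform law and the law of $\alpha^k_{v_m}$ given $\Pi_m$. Put $\delta_m=\max_k\delta_m^k$, so that $\delta_0=0$. We claim that
\begin{equation}\label{eq:delta}
\delta_m\le\delta_{m-1}+\sqrt{\mathrm{Ent}(\Pi_m)/(2M_{m-1})}.
\end{equation}
By symmetry it suffices to bound $\delta_m^1$. Let $W=(\Pi_{m-1},X_m^1)$. For a node $v$ of depth $m$, let $\Delta(v)\in[0,1]$ be the total variation distance between the uniform law and the law of $\alpha_v^1$ given $W$. Pinsker's inequality and the independence of the labels give
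\[
\sum_{|v|=m}\EB\Delta(v)^2\le\frac12\sum_{|v|=m}I(\alpha_v^1;W)\le\frac12\mathrm{Ent}(\Pi_m).
\]
By conditional independence, $\alpha^1$ has the same law given $\Pi_m$ as given $W$. Hence $\delta_m^1=\EB\Delta(v_m)$. Given $W$, the node $v_m$ is an injective function of $\alpha^2_{v_{m-1}}$, and that label has the same law as it has given $\Pi_{m-1}$. Replacing this law by the uniform one changes $\EB\Delta(v_m)$ by at most $\delta_{m-1}$. Under the uniform law, the conditional mean of $\Delta(v_m)$ is at most $(\sum_{|v|=m}\Delta(v)^2/M_{m-1})^{1/2}$. Jensen's inequality now gives \eqref{eq:delta}.

Since $\log M\le\sqrt M$, \eqref{eq:Gamma} and \eqref{eq:delta} yield $\delta_m\le1/4$ for all $m$. If $|\widehat x_m-x^*|<h_{m+1}/4$, then $|\widehat x_m-c_{v_{m+1}}|<h_{m+1}/2$. Given $\Pi_m$ and $\alpha^2$, at most one value of $\alpha^1_{v_m}$ allows this. Thus, under the prior,
\begin{equation}\label{eq:tree}
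\PB\big(|\widehat x_m-x^*|<h_{m+1}/4\big)\le1/M_m+\delta_m\le1/2\qquad\text{for every }m.
\end{equation}

\paragraph{Part 3: The scales.}
Let $u_l=\log(1/h_l)$ and $b_l=\log(M_l/\eps)$. The hypothesis gives $\sum_ls^{-l}b_l<\infty$, because $\log\bar B_m\le\log m+\sum_{l\le m}\log B_l$. We always have $u_{l+1}\le su_l+b_l$. Given $l_0$, we can choose $H$ so large that $u_{l+1}=u_l+b_l$ for all $l<l_0$. Then, for $m\ge l_0$,
\[
s^{-m}u_m\le\sum_{l\ge0}s^{-\max\{l+1,\,l_0\}}\,b_l.
\]
By dominated convergence, the right side is below $\kappa/(2s)$ for large $l_0$. With this choice, $h_{m+1}/4\ge\exp(-\kappa s^m)$ for large $m$. By \eqref{eq:tree} and the reverse Fatou lemma, the prior mean of
\[
\limsup_m\PB\big(|\widehat x_m-x^*|\ge\exp(-\kappa s^m)\,\big|\,\alpha^1,\alpha^2\big)
\]
is at least $1/2$. Some fixed labels therefore have the required property. \qed

\begin{rem}\label{rem:ext}
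Part 2 uses only that each client's samples are functions of its own labels and of independent randomness. It therefore applies when client $k$ samples from the distribution function $1/2+g_k/4$ on $[-2,2]$. Then $x^*$ is the median of the mixture. The densities lie in $[1/8,3/8]$ and are Lipschitz on $[-2,2]$ for $s=2$.

The bound \eqref{eq:tree} is also non-asymptotic. With $B_m\equiv B$ and $H=1$, the recursion for $u_l$ gives $u_m\le Cs^m\log(2B)$. If $B$ is polylogarithmic in a known horizon $n$, then error $O(n^{-1/2})$ with probability above $1/2$ for all labels needs $\log_s\log n-\log_s\log\log n-O(1)$ rounds.
\end{rem}

\subsection{Proof of Theorem~\ref{thm:onegrad}}

Suppose an efficient one-gradient protocol exists, and $t_{m_i+1}\ge c\,t_{m_i}^s$ along a subsequence for some $c>0$. Put
\[
h_i=p_2t_{m_i}^{-1/2},\qquad r_i=t_{m_i+1}^{-1/2},\qquad V=\sum_kp_k^2.
\]
Then $r_i\le Hh_i^s$ for some $H$. After thinning the subsequence, we may assume $r_i\le\eps h_i$ and $h_{i+1}\le\eps h_i$.

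\paragraph{Part 1: The family.}
For $\omega=(u_i,v_i)_{i\ge1}$ in the compact space $\Omega=(\{0,1\}^2)^{\mathbb N}$, define $c_i=\sum_{l<i}(u_lh_l+Vv_lr_l)+u_ih_i$ and
\begin{align*}
g_1(x)&=x-p_1\sum_iv_ir_i\,\chi\big((x-c_i)/h_i\big),\\
g_k(x)&=x-p_k\sum_iv_ir_i-1_{\{k=2\}}\,p_2^{-1}\sum_iu_ih_i\qquad(k\ge2).
\end{align*}
The noise is additive standard Gaussian. Since $|c_{i+1}-c_i|+h_{i+1}/2<h_i/4$, each cutoff is supported in the interior of the set where the previous one equals one. So Lemma~\ref{lem:bumps} applies. Substitution shows that $x^*=\lim_ic_i=\sum_i(u_ih_i+Vv_ir_i)$. The lemma gives $G=1$, so $\Sigma=V$ for every $\omega$.

By the chain rule, the Kullback--Leibler divergence between the laws of all observations up to time $n$ under $\omega$ and $\omega'$ is
\begin{equation}\label{eq:kl}
\frac12\sum_k\sum_{t\le n}\EB_\omega\big|g_k^\omega(x_t^k)-g_k^{\omega'}(x_t^k)\big|^2.
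\end{equation}

\paragraph{Part 2: From pointwise to locally uniform convergence.}
Let $\mu_m^\omega$ be the law of $\sqrt{t_m}(\widehat x_m-x^*)$ under $\omega$. As $\omega'\to\omega$, the gradients converge uniformly and the optima converge. By \eqref{eq:kl}, $\mu_m^\omega$ is therefore weakly continuous in $\omega$.

The divergence is jointly lower semicontinuous under weak convergence, and $\KL(\NM(0,V)\,\|\,\NM(V,V))=V/2$. Hence there is a closed weak neighborhood $\mathcal U$ of $\NM(0,V)$ such that
\begin{equation}\label{eq:lsc}
\KL(\mu\,\|\,\mu'\text{ shifted by }V)>V/2-p_1^2/8\qquad\text{for all }\mu,\mu'\in\mathcal U.
\end{equation}
By efficiency, the closed sets $\{\omega:\mu_m^\omega\in\mathcal U\text{ for all }m\ge m_0\}$, $m_0\ge1$, cover $\Omega$. By Baire's theorem, one of them contains a cylinder. Take $i$ beyond the coordinates fixed by this cylinder, with $m=m_i\ge m_0$, and put $n=t_{m+1}$. Fix the coordinates before $i$ consistently with the cylinder, and set those after $i$ to zero. This leaves four problems $P_{uv}$, indexed by $(u_i,v_i)=(u,v)$. For all four, $\mu_{m+1}^\omega\in\mathcal U$.

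\paragraph{Part 3: Client 1 cannot know where to query.}
The two values of $u$ give two disjoint intervals $(c_i-h_i/2,c_i+h_i/2)$. Let $N_u$ count client 1's queries in interval $u$ up to time $n$, so that $N_0+N_1\le n$. These queries depend on client 2's observations only up to time $t_m$. The problems $P_{00}$ and $P_{10}$ differ only by the constant $t_m^{-1/2}$ in $g_2$. The laws of client 1's queries under them thus have divergence at most $1/2$, and total variation distance at most $1/2$. It follows that $\EB_{00}N_0+\EB_{10}N_1\le3n/2$. Choose $u$ with $\EB_{u0}N_u\le3n/4$.

By \eqref{eq:kl} and $r_i^2=1/n$, the observations up to time $n$ satisfy
\[
\KL(P_{u0}\,\|\,P_{u1})\le\frac12\Big(\frac34p_1^2+\sum_{k\ge2}p_k^2\Big)=\frac V2-\frac{p_1^2}8.
\]
The optima of these two problems satisfy $x^*_{u1}-x^*_{u0}=V/\sqrt n$. Applying the data processing inequality to $\sqrt n(\widehat x_{m+1}-x^*_{u0})$ contradicts \eqref{eq:lsc}.

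Hence $t_{m+1}=o(t_m^s)$. This gives $\log t_m=O(s^m)$, and so the bound on the number of rounds. \qed

\section{Proofs for the Two Methods}

In this appendix, ``eventually'' means almost surely for all large $j$. We write
\[
e_j=\|y_j-x^*\|,\qquad\rho_j=\lambda_j^4\tau_j^{-1/2}.
\]
Let $\eps_t^k=g_k(x^*;\xi_t^k)-g_k(x^*)$, let $\bar\eps_j^k$ be its mean over $I_j$, and let $\bar\eps_j=\sum_kp_k\bar\eps_j^k$. Define
\[
\Delta_t^k(x)=g_k(x;\xi_t^k)-g_k(x)-\eps_t^k.
\]
For fixed $x$ this vector is centered, and its $L^2$ norm is at most $CD(x)$ by Assumption~\ref{asmp:noise}.

\subsection{Common Lemmas}

\begin{lem}[Epochs]\label{lem:epoch}
\emph{(i)} We have $n_j\ge\tau_j/(2\lambda_j)$ and $\lambda_j^2\ge j$, so $\sum_j\lambda_j^{-4}<\infty$. The communication time just before $\tau_j$ lies in $[\tau_{j-1},2\tau_{j-1}]$.
\emph{(ii)} Under \eqref{S1}, with any real $A$, we have $\lambda_j\le C\lambda_{j-1}$ and $\tau_{j-1}^{-s}\le C\lambda_j^A/\tau_j$.
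\emph{(iii)} If \eqref{S2} and Assumption~\ref{asmp:E} also hold, then $\lambda_j=o(s^j)$.
\end{lem}
\begin{proof}
The definition of $\tau_j$ gives $n_j\ge\tau_j/(1+\lambda_{j-1})$, the bound $\lambda_j\ge\lambda_{j-1}+1/(2\lambda_{j-1})$, and the last claim of (i). The second of these implies $\lambda_j^2\ge\lambda_{j-1}^2+1$. This proves (i). Applying \eqref{S1} at the communication time just before $\tau_j$ gives $\tau_j\le C\tau_{j-1}^s\lambda_{j-1}^A$, which proves (ii).

By Lemma~\ref{lem:growth}, $s^{-j}\lambda_j$ converges. Suppose the limit is positive. Then $\tau_j/\tau_{j-1}\to\infty$, so for large $j$ the interval ending at $\tau_j$ has length at least $\tau_j/2$. By Assumption~\ref{asmp:E}, so does the next interval. Hence $\tau_{j+1}$ is the very next communication time. Thus $\tau_j=t_{j+m_0}$ for a fixed $m_0$ and all large $j$, which contradicts \eqref{S2}.
\end{proof}

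\begin{lem}[Catching up]\label{lem:catch}
Let $e_j\to0$ and $M_j\ge1$, and suppose that $e_j\le C(e_{j-1}/M_j)^s+\rho_j/2$ for large $j$. If $(\rho_{j-1}/M_j)^s=o(\rho_j)$ and $\lambda_j=o(s^j)$, then $e_j\le\rho_j$ for all large $j$.
\end{lem}
\begin{proof}
For large $j$, the inequality $e_{j-1}\le\rho_{j-1}$ implies $e_j\le\rho_j$. So if the conclusion fails, then $e_j>\rho_j$ for all large $j$, and hence $e_j\le2C(e_{j-1}/M_j)^s$. The numbers $v_j=(2C)^{1/(s-1)}e_j$ then tend to zero and satisfy $v_j\le v_{j-1}^s$. Thus $e_j\le\exp(-c's^j)$ for some $c'>0$ and all large $j$. This contradicts $e_j>\rho_j\ge\exp(-\lambda_j/2)$.
\end{proof}

\begin{lem}[Averaging]\label{lem:avg}
Suppose $|I_j|/n_j\to1$ and, almost surely, $\widehat G_j\to G$, $e_j\to0$ and
\begin{equation}\label{eq:linear}
y_j-x^*=-G^{-1}\bar\eps_j+o(\tau_j^{-1/2}).
\end{equation}
Then $\widehat x_m$ is efficient and $\widehat\Sigma_m\to\Sigma$ in probability.
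\end{lem}
\begin{proof}
Let $T_J=\sum_{j\le J}|I_j|$. Then $T_J/\tau_J\to1$, and $\tau_J\le t_m<\tau_J(1+1/\lambda_J)$. Since $\sum_{j\le J}n_j\tau_j^{-1/2}\le2\sqrt{\tau_J}$, summing \eqref{eq:linear} gives
\[
T_J(\widehat x_m-x^*)=-G^{-1}\sum_{j\le J}\sum_{t\in I_j}\sum_kp_k\eps_t^k+o(\sqrt{\tau_J})\quad\text{almost surely}.
\]
The central limit theorem for i.i.d.\ vectors gives efficiency.

Given the past, the mean of $\|g_k(c;\xi_t^k)-g_k(x^*;\xi_t^k)\|^2$ over $I_j$ has expectation at most $CD(y_{j-1})^2\to0$. So this mean tends to zero in probability. The weak law of large numbers and the Cauchy--Schwarz inequality give $\widehat S_{j,k}\to\mathrm{Cov}(\eps_1^k)$ in probability. Hence $\widehat\Sigma_m\to\Sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:grid}}

\paragraph{Part 1: Message length.}
The mesh $h(x)$ takes $O(\lambda)$ values. The largest possible value contributes $O((\lambda M)^d)$ nodes. Any other value $h$ occurs only where $\|x-c\|<2Mh$, and so contributes $O(M^d)$ nodes. Thus $N:=|\ZM|\le C(\lambda M)^d$, and a message has $O(\lambda^{d+1}M^d)$ bits. The protocol is light.

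\paragraph{Part 2: Noise.}
Before truncation and rounding, $\widetilde g_k(z)=g_k(z)+\bar\eps_j^k+R_k(z)$. Here $R_k(z)$ is the mean of $\Delta_t^k(c)$ over the epoch, plus the mean of $\Delta_t^k(z)-\Delta_t^k(c)$ over the times assigned to $z$. Given the past, the $L^2$ norm of $R_k(z)$ is at most $C\sqrt{N/n_j}\,\{D(z)+D(c)\}$. Apply Chebyshev's inequality at $\lambda^2\sqrt N$ times this bound, and take a union bound over $k$ and $z$. The failure probability is $O(\lambda^{-4})$. Also, $\EB\|\bar\eps_j^k\|^2\le C\lambda/\tau$. By Lemma~\ref{lem:epoch}(i) and the Borel--Cantelli lemma, eventually, for all $k$ and $z\in\ZM$,
\begin{equation}\label{eq:noise}
\|\bar\eps_j^k\|\le\lambda^3\tau^{-1/2},\qquad\|R_k(z)\|\le\lambda^C\tau^{-1/2}\{D(z)+D(c)\}.
\end{equation}
The anchor and all nodes have norm $O(\lambda)$, so $\|\widetilde g_k(z)\|=O(\lambda)$. Truncation is therefore eventually inactive, and rounding adds an error $O(1/\tau)$.

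\paragraph{Part 3: Consistency.}
Every node of $\ZM(x)$ is within $Ch(x)\le C/M$ of $x$. Since $g$ is Lipschitz, \eqref{eq:noise} gives $\sup_{x\in Q}\|\widehat g(x)-g(x)\|\to0$. Comparing $y_j$ with a lattice point nearest to $x^*$ shows that $g(y_j)\to0$. By Assumption~\ref{asmp:smooth}, $e_j\to0$ almost surely.

\paragraph{Part 4: Local expansion.}
Let $x$ lie in a small fixed neighborhood of $x^*$. Put $r=\|x-x^*\|$ and $u=r+e_{j-1}+1/\tau$, so that $h(x)\le u/M$. The weights reproduce $P$, so
\[
\Big\|\sum_zw_z(x)g(z)-P(x)\Big\|\le C(r+u/M)^s.
\]
Also, $P(x)=G(x-x^*)+O(r^2)$. By \eqref{eq:noise}, the terms $R_k(z)$ contribute at most $\lambda^C\tau^{-1/2}u^a$ to $\widehat g(x)$.

Fix $\eta>0$ such that $M^s\le\tau^{1/2-2s\eta}$ for large $j$. If $u\le\tau^{-\eta}$, that contribution is eventually at most $\tau^{-1/2}/\lambda$. If $u>\tau^{-\eta}$, it is eventually at most $\tau^{-1/2+s\eta}\le(u/M)^s$. With $s'=\min\{s,2\}$, we conclude that eventually, uniformly in $x$,
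\begin{equation}\label{eq:key}
\|\widehat g(x)-G(x-x^*)-\bar\eps_j\|\le C(r^{s'}+\delta_j),\qquad\delta_j:=(e_{j-1}/M)^s+\tau^{-1/2}/\lambda.
\end{equation}

At a lattice point nearest to $x^*-G^{-1}\bar\eps_j$ we have $r\le C\lambda^3\tau^{-1/2}$, so \eqref{eq:key} gives $\|\widehat g\|\le C\delta_j$ there. Hence $\|\widehat g(y_j)\|\le C\delta_j$. Applying \eqref{eq:key} at $y_j$ gives
\begin{equation}\label{eq:y}
\|G(y_j-x^*)+\bar\eps_j\|\le C(e_j^{s'}+\delta_j).
\end{equation}
Since $e_j\to0$ and $s'>1$, we can absorb $e_j^{s'}$. Thus, eventually,
\begin{equation}\label{eq:rec}
e_j\le C(e_{j-1}/M_j)^s+\rho_j/2.
\end{equation}

\paragraph{Part 5: Efficiency and covariance.}
By Lemma~\ref{lem:epoch}(ii) and $A\ge0$,
\begin{equation}\label{eq:persist}
(\rho_{j-1}/M_j)^s\le C\lambda^{4s+A/2-(A+5)s}\tau^{-1/2}\le C\tau^{-1/2}/\lambda.
\end{equation}
Lemmas~\ref{lem:epoch}(iii) and~\ref{lem:catch} show that $e_j\le\rho_j$ eventually. Then $\delta_j=O(\tau^{-1/2}/\lambda)$, and \eqref{eq:y} gives \eqref{eq:linear}. Applying \eqref{eq:key} at $y_j$ and at $y_j+\tau^{-1/4}\be_i$ gives
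\[
\|\widehat G_j-G\|\le C\tau^{1/4}(\tau^{-s'/4}+\tau^{-1/2})\to0.
\]
Lemma~\ref{lem:avg} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:newton}}

Here $s=2$ and $A=-24$, and $|I_j|/n_j\to1$. For large $j$, each query point $x$ receives at least $\tau/(3\lambda^2)$ samples, and each stochastic gradient there has variance at most $C(1+\|x-x^*\|)^2$. By Chebyshev's inequality and the Borel--Cantelli lemma, each client's means are eventually within $\lambda^3\tau^{-1/2}(1+\|x-x^*\|)$ of $g_k(x)$. All query points have norm $O(\lambda)$, so truncation is eventually inactive. The same argument applies to the mean of $\Delta_t^k(c)$. Recalling that $h^2=\lambda^3\tau^{-1/2}$, we obtain, eventually,
\begin{equation}\label{eq:nnoise}
\|\widetilde g(x)-g(x)\|\le Ch^2(1+\|x-x^*\|),\qquad
\|\widetilde g(c)-g(c)-\bar\eps_j\|\le h^2D(c)+C/\tau.
\end{equation}

\paragraph{Part 1: The pilot.}
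Let $\mu$ be the strong convexity constant of $f$. For large $j$ we have $x^*\in Q$, and an exact gradient step of size $j^{-1/2}$ contracts the distance to $x^*$ by the factor $1-\mu/(2\sqrt j)$. The noise in the step is $O(\lambda^4\tau^{-1/2})$, which is at most $j^{-2}$ for large $j$ because $j\le\lambda^2$. So, eventually,
\[
\|z_j-x^*\|\le\Big(1-\frac{\mu}{2\sqrt j}\Big)\|z_{j-1}-x^*\|+j^{-2}.
\]
Induction gives $\|z_j-x^*\|=O(1/j)$. The ball of radius $j^{-1/2}$ around $z_j$ therefore eventually contains $x^*$. Hence $e_j\to0$, and projecting onto this ball does not increase the distance to $x^*$.

\paragraph{Part 2: The Newton step.}
The condition on the Hessian and \eqref{eq:nnoise} give $\|\widehat G_j-G\|\le C(e_{j-1}+h)\to0$. Put $\zeta=\widetilde g(c)-g(c)$, so that $\|\zeta\|\le Ch^2$. Since $g(c)=G(c-x^*)+O(e_{j-1}^2)$, the point $\widetilde y=c-\widehat G_j^{-1}\widetilde g(c)$ satisfies
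\begin{equation}\label{eq:newton}
\|\widetilde y-x^*+G^{-1}\zeta\|\le C(e_{j-1}+h)(e_{j-1}+h^2).
\end{equation}
As $h^2=\rho_j/\lambda$, it follows that eventually $e_j\le\|\widetilde y-x^*\|\le Ce_{j-1}^2+\rho_j/2$.

Lemma~\ref{lem:epoch}(ii) gives $\rho_{j-1}\le C\lambda^{-2}\tau^{-1/4}$, so $\rho_{j-1}^2=o(\rho_j)$. Lemmas~\ref{lem:epoch}(iii) and~\ref{lem:catch}, with $M_j=1$, show that $e_j\le\rho_j$ eventually. Then $\|\widetilde y-z_j\|\le\rho_j+O(1/j)<j^{-1/2}$, so $y_j=\widetilde y$. The right side of \eqref{eq:newton} is now $O(\lambda^{-1/2}\tau^{-1/2})$, and \eqref{eq:nnoise} gives $\zeta=\bar\eps_j+o(\tau^{-1/2})$. Thus \eqref{eq:linear} holds, and Lemma~\ref{lem:avg} applies. \qed

\subsection{Proof of Proposition~\ref{prop:poly}}

By Theorem~\ref{thm:jump}, root-$t$ consistency implies $t_{m+1}^{1-2sb/d}=O(t_m^s)$. This proves the negative statement.

For the positive statement, choose $b'\in(0,b)$ such that $\beta=sb'/d$ satisfies
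\begin{equation}\label{eq:beta}
s/(2\theta)+\beta>1/2.
\end{equation}
Run Algorithm~\ref{alg:grid} with $M=\tau^{b'/d}$, evaluating every sample at every node. Split the epoch into $\lceil\lambda^2\rceil$ blocks of nearly equal size, and let $\bar d_k(z)$ be the coordinatewise median of the block means of $g_k(z;\xi_t^k)-g_k(c;\xi_t^k)$. Messages have $O(\lambda^{d+1}\tau^{b'})=O(\tau^b)$ bits.

Given the past, each coordinate of a block mean is within two standard deviations of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median violates the largest of these bounds with probability at most $\exp(-\lambda^2/8)$. There are only polynomially many nodes in $\tau$, so \eqref{eq:noise} still holds. Since $M^s=\tau^\beta$ with $0<\beta<1/2$, Parts 3 and 4 of the proof of Theorem~\ref{thm:grid} apply unchanged. They give $e_j\to0$ and \eqref{eq:rec}.

Lemma~\ref{lem:epoch}(i) gives $\limsup_j\lambda_j/\lambda_{j-1}\le\theta$. So $(\rho_{j-1}/M_j)^s\le\tau^{-s/(2\theta)-\beta+o(1)}$, and by \eqref{eq:beta} the final bound in \eqref{eq:persist} holds. As in Lemma~\ref{lem:catch}, either $e_j\le\rho_j$ for all large $j$, or $\rho_j<e_j\le2C(e_{j-1}/M_j)^s$ for all large $j$.

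In the second case, $\gamma=\liminf_j\lambda_j^{-1}\log(1/e_j)$ lies in $[0,1/2]$ and satisfies $\gamma\ge s\gamma/\theta+\beta$. This is impossible, because the affine function $\gamma\mapsto s\gamma/\theta+\beta-\gamma$ is positive at $0$ and, by \eqref{eq:beta}, at $1/2$. Hence $e_j\le\rho_j$ eventually, and the rest of Part 5 gives efficiency. \qed

\end{document}
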